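# A short barrier proof of resilient median consensus under data injection attack

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Chen and Kar proved that a *consensus+innovations* algorithm with *signed innovations* leads every agent of a random network to the true minimizer, almost surely and at a polynomial rate, although some agents hold corrupted data. We give a short, self-contained proof of their theorem under the same assumptions. The proof needs no estimate of the consensus error. We write down an explicit barrier and show, by a maximum principle, that the largest excess of an estimate over the barrier reaches zero in finite time and stays there. The only probabilistic step is a four-line bound on a scalar queue. The argument also attains the endpoint exponent that the original theorem excludes, and we show that the step-size term in the resulting bound has the right order.**

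***Index Terms*—median consensus, resilience, random networks, maximum principle, almost sure rates**

## I. Introduction

Networked agents that solve copies of one optimization problem can be misled by an adversary who corrupts their data. If most copies are intact, the true minimizer survives as the coordinate-wise median of the local minimizers. Yu, Chen and Kar [1] proposed an algorithm that tracks this median while the local solvers are still running. Their main theorem gives its almost sure (a.s.) convergence rate over networks that are connected only on average.

This paper concerns the proof of that theorem. The argument in [1], the only earlier one we know, has five lemmas and three stages. First, it bounds the distance from each estimate to the network average. This stage imports two results of Kar, Moura and Poor [2, Lemmas 4.2 and 4.4]: a pathwise rate for recursions with random coefficients, and a contraction property of random Laplacians. Second, a case analysis shows that the average cannot leave a shrinking interval around the median. Third, an argument by contradiction shows that the average enters this interval.

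Our contribution is to replace the three stages by the single inequality

$$M_{t+1}\le \max\{M_t-\epsilon\alpha_t,\,0\}.$$

Here $M_t$ is the largest excess of an estimate over an explicit barrier, and $\alpha_t$ is the innovation step size, which is not summable. The network average and the consensus error never appear, so the results of [2] are neither used nor reproved. We obtain the full theorem of [1], with a slightly better rate.

Among related works, [3] treats clipped innovations by the same three stages as [1]. The paper [4] proves mean-square convergence of a similar quantile recursion on a fixed graph, also by way of the network average, and [5] studies a signed median solver in continuous time. From [1] we keep the observation that a strict majority produces a drift of order $\alpha_t$, which outruns any polynomially shrinking threshold.

Our tools are classical, and we claim only their combination for this problem. Barriers and discrete maximum principles come from finite-difference analysis [6], and extreme states are standard Lyapunov functions for consensus [7]. Correcting a barrier by a small multiple of the solution of a Poisson equation is the idea of the perturbed test function method [8]. The queue is Lindley's recursion [9], which we bound by the usual exponential moment argument [10] and use like a virtual queue in network optimization [11].

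Section II lists the assumptions, and Section III states the algorithm and the theorem. Section IV contains the whole proof. Section V, which the proof does not need, gives a lower bound.

**Notations.** The agents are indexed by $[N]=\{1,\dots,N\}$. At time $t$ they communicate over a simple undirected graph, in which agent $n$ has neighbor set $\Omega_n^t$. Its Laplacian $L_t$ is given by $(L_t\mathbf y)_n=\sum_{m\in\Omega_n^t}(y_n-y_m)$. We write $\lambda_2$ for the second smallest eigenvalue, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $a^+=\max\{a,0\}$. Inequalities, signs and positive parts of vectors are taken componentwise. Constants in $O(\cdot)$, and the meaning of "large $t$", may depend on the sample path.

## II. Problem statement

The common objective has a unique minimizer $\mathbf w^*\in\mathbb R^d$. Agent $n$ computes iterates $\mathbf w_n^t$ that approach a local minimizer $\mathbf w_n^*$, which an attack may have moved away from $\mathbf w^*$. Every agent must recover $\mathbf w^*$. The assumptions are those of [1].

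**Assumption 1.** *The point $\mathbf w^*$ is one of $\mathbf w_1^*,\dots,\mathbf w_N^*$ and is their coordinate-wise median.*

**Remark 1.** *We use only the following consequence. In each coordinate, more than $N/2$ of the local minimizers are at most $\mathbf w^*$, and more than $N/2$ are at least $\mathbf w^*$. This is clear for odd $N$. For even $N$, the midpoint of the two middle values can belong to the list only if these two values coincide. Equivalently, the median is unique, which is how the assumption is used in [1].*

**Assumption 2.** *For some $\delta>0$ and every $n$, $(t+1)^\delta\|\mathbf w_n^t-\mathbf w_n^*\|\to0$ a.s.*

**Assumption 3.** *The Laplacians $L_t$ are i.i.d., and their mean $\bar L$ satisfies $\lambda_2(\bar L)>0$.*

## III. Algorithm and Main result

Starting from arbitrary estimates, the algorithm of [1] sets

$$\mathbf x_n^{t+1}=\mathbf x_n^t-\beta_t\sum_{m\in\Omega_n^t}(\mathbf x_n^t-\mathbf x_m^t)-\alpha_t\,\mathrm{sign}(\mathbf x_n^t-\mathbf w_n^t),\tag{1}$$

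where

$$\alpha_t=\frac{\alpha_0}{(t+1)^{\tau_1}},\qquad \beta_t=\frac{\beta_0}{(t+1)^{\tau_2}},\qquad \alpha_0,\beta_0>0,\quad 0<\tau_2<\tau_1<1.$$

The value of $\mathrm{sign}(0)$ may be any number in $[-1,1]$. The error will be measured on the two scales

$$\gamma_t=\frac1{(t+1)^{\delta}},\qquad \rho_t=\frac{\alpha_t}{\beta_t}=\frac{\alpha_0/\beta_0}{(t+1)^{\tau_1-\tau_2}}.$$

**Theorem 1.** *Under Assumptions 1–3 there is a deterministic constant $K$ such that, a.s., for all large $t$,*

$$\max_{n\in[N]}\|\mathbf x_n^t-\mathbf w^*\|\le\sqrt d\,(\gamma_t+K\rho_t).\tag{2}$$

*In particular, for every $0<\tau_3<\min\{\delta,\tau_1-\tau_2\}$,*

$$\mathbb P\Big(\lim_{t\to\infty}(t+1)^{\tau_3}\|\mathbf x_n^t-\mathbf w^*\|=0\ \text{ for all }n\in[N]\Big)=1.\tag{3}$$

**Remark 2.** *Statement (3) is [1, Theorem 1]. The bound (2) adds the endpoint rate $O(t^{-\min\{\delta,\tau_1-\tau_2\}})$. No independence between the local iterates and the graphs is needed.*

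## IV. Proof of Theorem 1

The recursion (1) acts on each coordinate separately and commutes with translations. We therefore take $d=1$ and $w^*=0$. Collecting the $N$ scalar estimates in a vector $\mathbf x^t$ gives

$$\mathbf x^{t+1}=W_t\mathbf x^t-\alpha_t\mathbf s^t,\qquad W_t=I-\beta_tL_t,\qquad s_n^t=\mathrm{sign}(x_n^t-w_n^t).\tag{4}$$

Set $\sigma_n=1$ if $w_n^*\le0$, and $\sigma_n=-1$ otherwise. By Remark 1 these numbers have a positive mean, which we call $3\epsilon$. For large $t$, an agent whose estimate exceeds $\gamma_t$ has $s_n^t\ge\sigma_n$. We will therefore compare (4) with the linear recursion in which $\boldsymbol\sigma$ replaces $\mathbf s^t$.

We start with the standard fact about queues that will handle the random links.

**Lemma 1.** *Let $\xi_0,\xi_1,\dots$ be bounded i.i.d. real random variables with negative mean. If $q_0=0$ and $q_{t+1}=(q_t+\xi_t)^+$, then $q_t=O(\log t)$ a.s.*

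*Proof.* At $\theta=0$ the function $\mathbb Ee^{\theta\xi_0}$ equals $1$ and has negative derivative, so $r=\mathbb Ee^{\theta\xi_0}<1$ for some $\theta>0$. As $\xi_t$ is independent of $q_t$, we have $\mathbb Ee^{\theta q_{t+1}}\le1+r\,\mathbb Ee^{\theta q_t}$, and hence $\mathbb Ee^{\theta q_t}\le1/(1-r)$ for all $t$. Thus $\sum_{t\ge1}t^{-2}e^{\theta q_t}$ has finite mean and converges a.s. In particular, $e^{\theta q_t}\le t^2$ for large $t$. □

Next we build the barrier. We give each agent an offset of order $\rho_t$, chosen so that the mean graph spreads the forces $\sigma_n$ evenly over the agents. A queue at each agent stores what the realized links have not yet carried.

**Lemma 2.** *There are a deterministic constant $K$ and random vectors $\mathbf b^t\in\mathbb R^N$ such that, a.s., for all large $t$,*

$$(\gamma_t+\rho_t)\mathbf 1\le\mathbf b^t\le(\gamma_t+K\rho_t)\mathbf 1,\tag{5}$$

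$$\mathbf b^{t+1}\ge W_t\mathbf b^t-\alpha_t\boldsymbol\sigma+\epsilon\alpha_t\mathbf 1.\tag{6}$$

*Proof.* By Assumption 3, the kernel of the symmetric matrix $\bar L$ is spanned by $\mathbf 1$. Its range is therefore the set of vectors with zero sum, and we can solve

$$\bar L\mathbf v=3\epsilon\mathbf 1-\boldsymbol\sigma.$$

Adding a multiple of $\mathbf 1$, we arrange that $\mathbf v\ge\mathbf 1$. Define $\mathbf q^0=\mathbf 0$ and

$$\mathbf q^{t+1}=(\mathbf q^t+2\epsilon\mathbf 1-\boldsymbol\sigma-L_t\mathbf v)^+,\qquad \mathbf b^t=\gamma_t\mathbf 1+\rho_t\mathbf v+\alpha_t\mathbf q^t.\tag{7}$$

The vectors $2\epsilon\mathbf 1-\boldsymbol\sigma-L_t\mathbf v$ are bounded and i.i.d. with mean $-\epsilon\mathbf 1$. Lemma 1, applied to each component, gives $\mathbf q^t=O(\log t)$ a.s. The nonnegative vector $\alpha_t\mathbf q^t=\rho_t\beta_t\mathbf q^t$ is then $o(\rho_t)$, so (5) holds with $K=1+\max_nv_n$.

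Since $L_t\mathbf 1=\mathbf 0$ and $\beta_t\rho_t=\alpha_t$,

$$\begin{aligned}\mathbf b^{t+1}-W_t\mathbf b^t={}&\alpha_t(\mathbf q^{t+1}-\mathbf q^t+L_t\mathbf v)\\&+(\gamma_{t+1}-\gamma_t)\mathbf 1+(\rho_{t+1}-\rho_t)\mathbf v+(\alpha_{t+1}-\alpha_t)\mathbf q^{t+1}+\alpha_t\beta_tL_t\mathbf q^t.\end{aligned}$$

By (7), the first term on the right is at least $\alpha_t(2\epsilon\mathbf 1-\boldsymbol\sigma)$. The sequences $\gamma_t,\rho_t,\alpha_t$ are multiples of negative powers of $t+1$, so their increments are $O(1/t)$. The second line is thus $O\big((t^{-1}+\alpha_t\beta_t)\log t\big)$. This is $o(\alpha_t)$ because $\tau_1<1$ and $\tau_2>0$, and (6) follows. □

It remains to show that the estimates end up below the barrier.

*Proof of Theorem 1.* On almost every sample path there is a time after which (5) and (6) hold, $|w_n^t-w_n^*|\le\gamma_t$ for all $n$, and $\beta_t\le1/(4N)$. Fix such a path and consider only such $t$. Then $\rho_t\ge4\alpha_t$. Also, $W_t$ is nonnegative, its rows sum to $1$, and its diagonal entries are at least $1/2$.

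Put $\mathbf z^t=\mathbf x^t-\mathbf b^t$ and $M_t=\max\{0,z_1^t,\dots,z_N^t\}$. The properties of $W_t$ give $(W_t\mathbf z^t)_n\le M_t-\frac12(M_t-z_n^t)$. Subtracting (6) from (4), we obtain

$$z_n^{t+1}\le M_t-\epsilon\alpha_t+\Big[\alpha_t(\sigma_n-s_n^t)-\tfrac12(M_t-z_n^t)\Big].$$

The bracket is never positive. This is clear if $s_n^t\ge\sigma_n$. If $s_n^t<\sigma_n$, then $\sigma_n=1$ and $s_n^t<1$, so

$$x_n^t\le w_n^t\le w_n^*+\gamma_t\le\gamma_t.$$

By (5), $z_n^t\le-\rho_t\le-4\alpha_t$. As $M_t\ge0$, the bracket is then at most $2\alpha_t-2\alpha_t=0$. We conclude that

$$M_{t+1}\le(M_t-\epsilon\alpha_t)^+.$$

Since $\sum_t\alpha_t=\infty$, we have $M_t=0$ for all large $t$, and then $x_n^t\le b_n^t\le\gamma_t+K\rho_t$ for every $n$.

Negating all estimates, local iterates and minimizers preserves the assumptions and the form of (1), so the same argument bounds $-x_n^t$. Taking the largest $K$ over the two signs and the $d$ coordinates gives (2). Finally, $(t+1)^{\tau_3}(\gamma_t+K\rho_t)\to0$ whenever $\tau_3<\min\{\delta,\tau_1-\tau_2\}$, which gives (3). □

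**Remark 3.** *On a fixed connected graph, $L_t=\bar L$ and $\mathbf q^t=\mathbf 0$ for all $t$. Lemma 1 is then unnecessary, and the barrier is just $\gamma_t\mathbf 1+\rho_t\mathbf v$.*

## V. Tightness of the rate

The term $\rho_t$ in (2) is unavoidable as soon as the attack moves one minimizer.

**Proposition 1.** *Let Assumptions 1–3 hold, and suppose that $\mathbf w_n^*\ne\mathbf w^*$ for some $n$. Then, a.s., $\max_m\|\mathbf x_m^t-\mathbf w^*\|>\rho_t/(2N)$ for infinitely many $t$.*

*Proof.* Work in a coordinate where the two minimizers differ. By symmetry, assume $w_n^*>w^*$. Consider a sample path on which $w_n^t\to w_n^*$, and suppose that $|x_m^t-w^*|\le\rho_t/(2N)$ for all $m$ and all large $t$. For large $t$, agent $n$ then has $\mathrm{sign}(x_n^t-w_n^t)=-1$. Its consensus term in (1) has absolute value at most $\beta_t(N-1)\rho_t/N=(1-1/N)\alpha_t$. Hence $x_n^{t+1}\ge x_n^t+\alpha_t/N$, so $x_n^t\to\infty$, a contradiction. □

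Under such an attack, (3) therefore fails at $\tau_3=\tau_1-\tau_2$. If moreover $\delta\ge\tau_1-\tau_2$, then Theorem 1 and Proposition 1 together give

$$0<\limsup_{t\to\infty}\,(t+1)^{\tau_1-\tau_2}\max_m\|\mathbf x_m^t-\mathbf w^*\|<\infty\qquad\text{a.s.}$$

## VI. Conclusion

We have proved the convergence theorem of [1] by comparing the estimates with one explicit barrier. The median condition makes $\epsilon$ positive, and connectivity on average provides the offsets $\mathbf v$. Independence of the graphs keeps the queues small, and the accuracy of the local solvers sets the level $\gamma_t$. Agreement among the agents, which the original proof had to establish first, follows here from their convergence.

## References

[1] S. Yu, Y. Chen, and S. Kar, "Resilient decentralized optimization in multi-agent networks with data injection attack," in *55th Asilomar Conference on Signals, Systems, and Computers*, pp. 1032–1036, 2021.

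[2] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," *SIAM Journal on Control and Optimization*, vol. 51, no. 3, pp. 2200–2229, 2013.

[3] S. Yu, Y. Chen, and S. Kar, "Dynamic median consensus over random networks," arXiv:2110.05317, 2021.

[4] J. Lee, C. Tepedelenlioglu, and A. Spanias, "Consensus-based distributed quantile estimation in sensor networks," arXiv:1805.00154, 2018.

[5] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Transactions on Automatic Control*, vol. 65, no. 9, pp. 3935–3942, 2020.

[6] S. Gerschgorin, "Fehlerabschätzung für das Differenzenverfahren zur Lösung partieller Differentialgleichungen," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 10, pp. 373–382, 1930.

[7] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Transactions on Automatic Control*, vol. 50, no. 2, pp. 169–182, 2005.

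[8] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proceedings of the Royal Society of Edinburgh, Section A*, vol. 111, pp. 359–375, 1989.

[9] D. V. Lindley, "The theory of queues with a single server," *Proceedings of the Cambridge Philosophical Society*, vol. 48, no. 2, pp. 277–289, 1952.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
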